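\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\Norm}[1]{\Big\| #1 \Big\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Kadison--Singer for Many Representations at Once:\\ The Logarithmic Cost of Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Marcus--Spielman--Srivastava theorem removes the dimension from the matrix Chernoff bound when the summands have rank one and a single good outcome is enough. For summands of rank $r$ that are bounded in operator norm, some dependence on $r$ must remain. The best known upper bound is of order $\log^2 r$.

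We determine this dependence. If independent positive semidefinite matrices have norm at most $1$ and trace at most $r$, and their sum has mean at most $\mu I$ with $\mu\ge1$, then some outcome of the sum has norm $O(\mu+\log r/\log(e+\mu^{-1}\log r))$. This is tight for all $\mu$ and $r$. We also prove the bound $O(\sqrt{\delta\log r})$ in Weaver's signing problem for matrices of norm $\delta$ and trace $r\delta$, which is tight for $\delta^{-2}\le r\le e^{1/\delta}$.

One motivation is the use of maximum leverage scores in active learning for multiple models. As consequences, we obtain shared row samples of optimal size at fixed accuracy and improved simultaneously thin spanning trees.
\end{abstract}

\section{Introduction}

Many selection problems ask for a small part of a sum of positive semidefinite (PSD) matrices that behaves like the whole sum. Random selection achieves this at the price of a logarithm of the dimension~\cite{Tropp}. Marcus, Spielman and Srivastava~\cite{MSS} showed that for rank-one matrices a careful selection pays no such price. This proved Weaver's conjecture~\cite{Weaver} and solved the Kadison--Singer problem.

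Higher rank appears as soon as one selection has to serve several purposes. Huang, Li, Sun and Tang~\cite{HLST} study $k$ data matrices $D^1,\dots,D^k$ whose rows are different representations of the same $n$ instances. Their idea is to draw one sample for all of them, judging each instance by the \emph{maximum} of its $k$ leverage scores. To put this in matrix terms, let $v_{ij}^*$ be the $i$-th row of a matrix whose columns are an orthonormal basis of the column space of $D^j$. Then $\norm{v_{ij}}^2$ is a leverage score, and
\begin{equation}\label{eq:block}
A_i=\bigoplus_{j=1}^k v_{ij}v_{ij}^*\quad\text{satisfies}\quad
\sum_iA_i=I,\quad \norm{A_i}=\max_j\norm{v_{ij}}^2,\quad \Tr A_i=\sum_j\norm{v_{ij}}^2 .
\end{equation}
The maximum score is an operator norm, and the sum of the scores is a trace. The extensions of \cite{MSS} by interlacing polynomials are governed by the trace, so they lose the saving made in \cite{HLST}.

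This leads to the higher-rank Kadison--Singer problem under an operator norm bound. It has two forms.
\begin{itemize}
\item \emph{Signing.} Given PSD matrices with $\sum_iA_i\preceq I$, $\norm{A_i}\le\delta$ and rank at most $r$, how small can $\norm{\sum_i\sigma_iA_i}$ be made with signs $\sigma_i$?
\item \emph{Selection.} Given independent random PSD matrices with $\sum_i\E X_i\preceq\mu I$, $\norm{X_i}\le1$ and rank at most $r$, how small is the best outcome of $\norm{\sum_iX_i}$?
\end{itemize}
For $r=1$ the answers are $O(\sqrt\delta)$ and $O(\mu+1)$~\cite{MSS}. The theorems of Cohen~\cite{Cohen} and Br\"and\'en~\cite{Branden} give $O(\sqrt{\delta r})$ and $O(\mu+r)$. Kathuria~\cite{K3} recently obtained $O(\sqrt\delta\log 2r)$ for signing, which gives $O(\mu+\log^22r)$ for selection by repeated halving. To our knowledge these are the best bounds for large $r$. Diagonal examples force only $\sqrt{\delta\log r}$ and, at $\mu=1$, $\log r/\log\log r$.

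In this paper we show that the diagonal examples give the right answer. We use a sequential test that resembles the maximum-score rule. Each matrix is tested by its largest leverage relative to the room left under a barrier, and it is treated completely at random unless this one number is too large. The rank affects only how often the test fails. A counting argument then turns these almost uniform random choices into one choice that is valid for every index.

\paragraph{Theoretical Results.} We need no bound on the rank, only the weaker bound on the trace that it implies.

\begin{theorem}[Informal version of Theorems~\ref{thm:sign} and~\ref{thm:select}]\label{thm:intro}
Let $r\ge3$ and $\mu\ge1$. If $\Tr A_i\le r\delta$, the signing problem has a solution of norm $O(\sqrt{\delta\log r})$. If $\Tr X_i\le r$, the selection problem has a solution of norm $O(\Lambda(\mu,r))$, where
\[
\Lambda(\mu,r)=\mu+\frac{\log r}{\log(e+\mu^{-1}\log r)} .
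\]
\end{theorem}

The quantity $\Lambda(\mu,r)$ is the matrix Chernoff bound with the dimension replaced by $r$. It is optimal for every $\mu$ and $r$, so the selection problem is settled up to a constant. The signing bound is optimal for $\delta^{-2}\le r\le e^{1/\delta}$. In particular, the threshold for the existence of a nontrivial Weaver partition is $\delta\sim1/\log r$. We do not claim optimality of the signing bound for smaller $r$.

\paragraph{Consequences.} Let $T$ be the sum of the maximum leverage scores of $k$ representations. One reweighted sample of $O(\eps^{-2}T\log 2k)$ rows is a subspace embedding for all of them, whatever their dimensions. This size is optimal for fixed $\eps$. Also, a graph with $k$ edge weightings and all leverage scores at most $\alpha$ has a spanning tree that is $O(\alpha\log 2k)$-spectrally thin for every weighting. The bound in \cite{K3} is $O(\alpha\log^22k)$.

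\section{Related Work}

Besides \cite{Cohen,Branden}, Bownik~\cite{Bownik} proves selector and block-diagonal forms of Weaver's conjecture under trace hypotheses. Ezeunala and Jiang~\cite{EJ} and Kathuria~\cite{K2} give polynomial-time algorithms in rank one, and the higher-rank bound of \cite{K3} is also algorithmic. Our results are existence theorems. For $k$ representations of dimension $d$, sampling as in \cite{HLST} gives a shared embedding with $O(\eps^{-2}T\log(kd))$ rows by the matrix Chernoff bound. The barrier method gives $O(\eps^{-2}kd)$ rows~\cite{BSS,dCHS}.

For diagonal matrices, bounds of our type come from the Lov\'asz local lemma. See Harvey~\cite{Harvey} for signing, and Srinivasan~\cite{Srinivasan} and Harris and Srinivasan~\cite{HS} for selection. Those proofs attach a bad event to each diagonal entry. Theorem~\ref{thm:intro} extends such bounds to matrices that do not commute.

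Several ingredients of our proof have earlier sources. The potential $\Tr W^{-p}$ is from Allen-Zhu, Liao and Orecchia~\cite{ALO} and Lee and Sun~\cite{LS}, and the latter estimate it by the Lieb--Thirring inequality as we do. Lemma~\ref{lem:menu}(a) is the count behind order shattering and the lex game~\cite{ARS,FRR}. Our rule for fixing a sign adapts the pullback step of Karingula and Lovett~\cite{KL}, who simplified the proof of the Koml\'os conjecture by Guo, Fang and Lu~\cite{GFL}. Akbas and Sra~\cite{AS} have already used \cite{GFL} and small-ball estimates to reprove Kadison--Singer. Our passage from one-sided to two-sided bounds is a discrete form of symmetrization about the barycenter~\cite{MP}; Reis and Rothvoss~\cite{RR} make a related passage for $\ell_1$ sparsifiers.

\section{Our Approach}

\subsection{Preliminaries}

\paragraph{Notation.} Matrices are complex and of arbitrary finite size, $\norm{\cdot}$ is the operator or Euclidean norm, and $\preceq$ is the PSD order. For an orthogonal projection $P$ we put $P^\perp=I-P$. Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\sim$ involve only absolute constants. All random variables take finitely many values. We write $H$ for entropy, $h$ for binary entropy and $\mathrm{KL}$ for relative entropy, and we use Pinsker's inequality $d_{\mathrm{TV}}^2\le\mathrm{KL}/2$.

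\begin{fact}[Lieb--Thirring; see {\cite[Section IX.2]{Bhatia}}]\label{fact:LT}
For PSD matrices $A,B$ and an integer $p\ge1$, $\Tr(A^{1/2}BA^{1/2})^p\le\Tr(A^pB^p)$.
\end{fact}

\paragraph{Maximum Leverage.} For $W\succ0$ and $A\succeq0$, define
\[
q(W,A)=\norm{W^{-1/2}AW^{-1/2}},\qquad \Phi(W)=\Tr W^{-p},\qquad g(W,A)=p\Tr(W^{-p-1}A).
\]
For the matrices in \eqref{eq:block} and block-diagonal $W$, the number $q(W,A_i)$ is the largest of the $k$ leverage scores of instance $i$ relative to $W$. The function $\Phi$ is convex, so
\begin{equation}\label{eq:convex}
\Phi(W')\ge\Phi(W)-p\Tr\big(W^{-p-1}(W'-W)\big)\qquad(W,W'\succ0).
\end{equation}

\paragraph{Menus.} We measure the freedom in a set of words as follows.

\begin{definition}[Attainable Vector]
Let $\Omega_1,\dots,\Omega_n$ be finite alphabets and $\cZ\subseteq\prod_i\Omega_i$. A vector $w$ of positive integers is \emph{attainable} for $\cZ$ if there is a rule of the following kind. For $i=1,\dots,n$, given the earlier choices $z_1,\dots,z_{i-1}$, it offers a menu of at least $w_i$ symbols of $\Omega_i$ from which $z_i$ is chosen. Every word that can be chosen in this way lies in $\cZ$.
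\end{definition}

Suppose that the indices are split into blocks, possibly interleaved, and that $\cZ$ is a product over the blocks. Attainable vectors for the factors, each in the inherited order of indices, then combine into an attainable vector for $\cZ$.

\subsection{An Observation}\label{sec:obs}

The number of representations cannot be ignored altogether. Take $2t$ instances. For each $t$-element subset, take the one-column representation given by its indicator. There are at most $4^t$ representations, and every maximum leverage score is $1/t$. Every signing is constant on one of the subsets, so the matrices \eqref{eq:block} have $\norm{\sum_i\sigma_iA_i}=1$. Thus nothing nontrivial holds for $\delta=1/t$ and $r=4^t$. Our aim is to succeed as soon as $\delta\log r$ is a small constant.

\subsection{The Algorithm}

Algorithm~\ref{alg:walk} is the random process used in the proof. It produces signs that satisfy an upper bound only. It uses a fair coin when the maximum leverage is small and a coin biased towards $-1$ otherwise.

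\begin{algorithm}[h]
\caption{One-sided signing by maximum leverage}\label{alg:walk}
\begin{algorithmic}[1]
\Require PSD matrices $A_1,\dots,A_N$ of norm at most $\theta$; an integer $p\ge1$
\State $u\gets4\sqrt{(p+1)\theta}$ and $W_0\gets uI$
\For{$i=1,\dots,N$}
\State $W_i'\gets W_{i-1}+uA_i$ and $y_i\gets u\,q(W_i',A_i)/\theta$
\State $b_i\gets0$ if $y_i\le4$, and $b_i\gets\min\{1,uy_i/2\}$ otherwise
\State draw $x_i\in\{-1,1\}$ with mean $-b_i$
\State $W_i\gets W_i'-x_iA_i$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:sign}
Let $\delta>0$ and $r\ge3$. Let $A_1,\dots,A_n$ be PSD with $\sum_iA_i\preceq I$, $\norm{A_i}\le\delta$ and $\Tr A_i\le r\delta$. There is $\sigma\in\{-1,1\}^n$ with
\[
\Norm{\sum_i\sigma_iA_i}\le C_0\sqrt{\delta\log r},
\]
where $C_0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:select}
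Let $\mu\ge1$ and $r\ge3$. Let $X_1,\dots,X_n$ be independent random PSD matrices with $\sum_i\E X_i\preceq\mu I$, such that $\norm{X_i}\le1$ and $\Tr X_i\le r$ always. With positive probability, $\norm{\sum_iX_i}\lesssim\Lambda(\mu,r)$.
\end{theorem}

The proofs are in Sections~\ref{sec:signproof} and~\ref{sec:selectproof}. We first draw three consequences of Theorem~\ref{thm:sign}. The first uses the usual rounding of binary digits~\cite{LSV}.

\begin{corollary}\label{cor:round}
Let $r\ge3$ and let $M_i$ be PSD with $\norm{M_i}\le1$ and $\Tr M_i\le r$. Suppose that $t_i\ge0$ and $\sum_it_iM_i\preceq\nu I$, where $\nu\ge16C_0^2\log r$. There are $m_i\in\{\lfloor t_i\rfloor,\lceil t_i\rceil\}$ with $\norm{\sum_i(m_i-t_i)M_i}\le4C_0\sqrt{\nu\log r}$.
\end{corollary}
\begin{proof}
There are finitely many candidates for $(m_i)$, so by approximation from below we may take the $t_i$ dyadic. Suppose that the current coefficients are multiples of $2^{-j}$, with $j\ge1$, and that the current weighted sum is at most $2\nu I$. The matrices whose coefficients are odd multiples of $2^{-j}$ sum to at most $2^{j+1}\nu I$. Divide them by $2^{j+1}\nu$, sign them by Theorem~\ref{thm:sign}, and add $2^{-j}\sigma_i$ to their coefficients. All coefficients are now multiples of $2^{1-j}$ and remain in $[\lfloor t_i\rfloor,\lceil t_i\rceil]$. The weighted sum has moved by at most $C_02^{-j/2}\sqrt{2\nu\log r}$. These errors total at most $4C_0\sqrt{\nu\log r}\le\nu$, which also maintains the bound $2\nu I$.
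\end{proof}

\begin{corollary}\label{cor:sample}
Let $\tau_i>0$ be the maximum leverage score of row $i$ in $D^1,\dots,D^k$, and $T=\sum_i\tau_i$. Let $\eps\in(0,1)$ and $\beta=16C_0^2\eps^{-2}\log(k+2)$. There are integers $m_i\ge0$ with $\sum_im_i\le2\beta T$ such that, for all $j$ and $x$,
\[
(1-\eps)\norm{D^jx}^2\le\sum_i\frac{m_i}{\beta\tau_i}|(D^jx)_i|^2\le(1+\eps)\norm{D^jx}^2 .
\]
\end{corollary}
\begin{proof}
Note that $T\ge1$. With $A_i$ as in \eqref{eq:block}, put $M_i=(A_i/\tau_i)\oplus(1/T)$ and $t_i=\beta\tau_i$. Then $\sum_it_iM_i=\beta I$, and Corollary~\ref{cor:round} with $r=k+2$ has error at most $\eps\beta$. The first $k$ blocks give the embeddings. The last block gives the count.
\end{proof}

\begin{corollary}\label{cor:tree}
Let $L^1,\dots,L^k$ be the Laplacians of a connected graph under $k$ positive edge weightings. Suppose that in each weighting, every edge has weight times effective resistance at most $\alpha$. There is a spanning tree whose Laplacian under weighting $j$ is at most $C\alpha\log(k+2)L^j$ for every $j$.
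\end{corollary}
\begin{proof}
Form \eqref{eq:block} from the weighted incidence matrices. Let $\nu=64C_0^2\log(k+2)$ and $t=\alpha\nu$. If $t\ge1$, any spanning tree works. Otherwise apply Corollary~\ref{cor:round} to $M_e=A_e/\alpha$ and $t_e=t$. It gives a subgraph whose $j$-th Laplacian lies between $tL^j/2$ and $3tL^j/2$. This subgraph is connected, and any spanning tree of it works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}\label{sec:signproof}

Write $M(x)=\sum_ix_iA_i$. Every signing has $\norm{M(\sigma)}\le1$, so we may assume that $\delta\log r$ is below a small absolute constant. The theorem follows from the next lemma.

\begin{lemma}\label{lem:key}
There are a number $0<u\lesssim\sqrt{\delta\log r}$ and a random tuple $(Y,S,\cZ,w)$ as follows. We have $Y\in[-1,1]^n$ and $S\subseteq[n]$. The set $\cZ$ consists of words with alphabet $\{-1,1\}$ on $S$ and $\{0\}$ elsewhere, and $w$ is attainable for $\cZ$. Moreover,
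\begin{enumerate}
\item[(a)] $M(Y+z)\preceq27uI$ and $M(Y-z)\preceq27uI$ for all $z\in\cZ$;
\item[(b)] $\Pr(i\in S)\le1/2$, $\Pr(w_i=2)\ge1/6$ and $\E Y_i\ge-u$ for every $i$.
\end{enumerate}
\end{lemma}

Draw the tuple once. We build a random word $z\in\cZ$ from the menus, together with deterministic signs such that $\E z_i=\sigma_i/6$. Suppose that the joint law of the tuple and $z_1,\dots,z_{i-1}$ has been fixed. On the event $w_i=1$, let $z_i$ be the smallest symbol offered. The contribution $a=\E[z_i\mathbf 1_{w_i=1}]$ satisfies
\[
|a|\le\Pr(i\in S)-\Pr(w_i=2)\le1/3 .
\]
Let $\sigma_i=1$ if $a\ge0$ and $\sigma_i=-1$ otherwise. Then $|\sigma_i/6-a|\le1/6\le\Pr(w_i=2)$. On the event $w_i=2$ both signs are offered, and we draw $z_i$ with mean $(\sigma_i/6-a)/\Pr(w_i=2)$. This gives $\E z_i=\sigma_i/6$. At the end,
\[
\pm\tfrac16M(\sigma)=\E M(Y\pm z)-M(\E Y)\preceq27uI+u\sum_iA_i\preceq28uI,
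\]
which proves the theorem.

We now prove Lemma~\ref{lem:key} from Lemmas~\ref{lem:local}--\ref{lem:orders}, which are established afterwards. Counting gives (b) only for most indices. To reach every index, we show that the exceptions can be kept sparse in all prefixes of any prescribed order.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\gamma=1/60$, $R=\lceil2r/(\gamma\delta)\rceil$ and $\theta=2\delta$. Choose an integer $p\sim\log r$ with
\begin{equation}\label{eq:p}
384\,r^2(p+1)4^{-p}\le\gamma^3,
\end{equation}
and put $u=4\sqrt{(p+1)\theta}$. Then $8\sqrt\delta\le u\le1/2$.

\emph{Blocks.} Fix an order $\pi$ of the indices. Let $I_l$ contain those whose position in $\pi$ lies in $[R^{l-1},R^l)$. Apply Lemma~\ref{lem:local} with $\Delta=r\delta$ and $\lambda=\delta$. Discard $i\in I_l$ if $\Tr(A_iG_l)>\delta$. At most $2rR^{l-2}/\delta\le\gamma R^{l-1}$ indices of $I_l$ are discarded. For the others put $\hat A_i=U_l^{-1/2}A_iU_l^{-1/2}$. These matrices sum to at most $I$ within the block, and
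\[
\norm{\hat A_i}=\norm{A_i^{1/2}U_l^{-1}A_i^{1/2}}\le\delta+\Tr(A_iG_l)\le\theta,\qquad \Tr\hat A_i\le r\delta+\delta\le r\theta .
\]

\emph{Two runs.} In each block, run Algorithm~\ref{alg:walk} twice independently on the $\hat A_i$, in the order $\pi$. Call the outputs $x$ and $x'$. By Lemma~\ref{lem:walk}, \eqref{eq:p} and $\delta R\le3r/\gamma$, each has relative entropy at most
\[
4r4^{-p}u^2R^l\le\gamma^2R^{l-1}
\]
with respect to uniform signs. On this block put $Y=(x+x')/2$ and $z=(x-x')/2$. Let $S_l$ be the set where $x$ and $x'$ differ, which is determined by $Y$. Let $\cZ_l$ be the support of the conditional law of $z$ given $Y$. If $x,x'$ were uniform, this law would be uniform on $\{-1,1\}^{S_l}$. The chain rule for relative entropy therefore gives
\[
\E\log\big(2^{|S_l|}/|\cZ_l|\big)\le\E\,\mathrm{KL}\big(\mathrm{law}(z\mid Y)\,\|\,\mathrm{uniform}\big)\le2\gamma^2R^{l-1}.
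\]
Choose $w$ on this block uniformly among the vectors attainable for $\cZ_l$. Attainability always refers to the original order $1,\dots,n$, whatever $\pi$ is. The errors $\rho_i$ of Lemma~\ref{lem:menu}(b) satisfy $\sum_i\rho_i^2\le\gamma^2R^{l-1}$ over the block.

Set $Y_i=z_i=0$ and $w_i=1$ at discarded indices. Let $S=\bigcup_lS_l$ and let $\cZ$ be the product of the $\cZ_l$. Then $w$ is attainable for $\cZ$.

\emph{Property (a).} Let $z\in\cZ$ and $\xi=Y\pm z$. On the kept indices of each block, $\xi$ is a possible output of the algorithm. Conjugating Lemma~\ref{lem:walk}(a) by $U_l^{1/2}$ and summing gives
\[
\sum_l\sum_{i\in I_l}\xi_iP_lA_iP_l\preceq2u\sum_lU_l\preceq26uI .
\]
For a unit vector $v$ and $v_l=P_l^\perp v$, we have $v^*(A_i-P_lA_iP_l)v=2\operatorname{Re}(v^*A_iv_l)-v_l^*A_iv_l$. By Cauchy--Schwarz and Lemma~\ref{lem:local}(a), the absolute values of these terms sum to at most $4\sqrt\delta+4\delta\le u$. Hence $M(\xi)\preceq27uI$.

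\emph{Property (b).} Put $d_i=|\E x_i|/u+\rho_i$ for kept indices and $d_i=1$ for discarded ones. A kept index has $\Pr(i\in S)=(1-(\E x_i)^2)/2$ and $\Pr(w_i=2)\ge\Pr(i\in S)/2-\rho_i$. So for all $i$,
\begin{equation}\label{eq:defect}
\Pr(i\in S)\le\tfrac12,\qquad\Pr(w_i=2)\ge\tfrac14-d_i,\qquad\E Y_i\ge-ud_i .
\end{equation}
Consider the first $m$ indices of $\pi$, where $R^{l-1}\le m<R^l$. Since $\sum_{a=1}^lR^{a-1}\le2m$, at most $2\gamma m$ of them are discarded. The kept ones form an initial segment of each run, so by Lemma~\ref{lem:walk}(b) their terms $|\E x_i|/u$ sum to at most $\gamma m$. By Cauchy--Schwarz their terms $\rho_i$ sum to at most $\sqrt{m\cdot2\gamma^2m}\le2\gamma m$. Thus the $d_i$ sum to at most $5\gamma m=m/12$ on this prefix.

Finally, draw $\pi$ from the distribution given by Lemma~\ref{lem:orders}. Then $\E_\pi d_i\le1/12$ for every $i$, and averaging \eqref{eq:defect} gives (b).
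\end{proof}

The next lemma gives each block its own share $U_l$ of the identity. This prevents the errors of the blocks from accumulating.

\begin{lemma}\label{lem:local}
Let $A_i$ be PSD with $\sum_iA_i\preceq I$ and $\Tr A_i\le\Delta$. Let $0<\lambda\le1$ and $R\ge8$. Partition the indices into sets $I_1,I_2,\dots$ with $|I_l|\le R^l$, and put $B_l=\sum_{i\in I_l}A_i$. There are orthogonal projections $P_l$ and PSD matrices $U_l,G_l$, with $U_l$ having the same range as $P_l$, such that
\begin{enumerate}
\item[(a)] $\sum_lP_l^\perp B_lP_l^\perp\preceq4\lambda I$;
\item[(b)] $P_lB_lP_l\preceq U_l$ and $\sum_lU_l\preceq13I$;
\item[(c)] $U_l^{-1}\preceq P_l+G_l$ and $\Tr(B_lG_l)\le2\Delta R^{l-2}/\lambda$.
\end{enumerate}
Inverses are taken on the range of $P_l$ and extended by zero.
\end{lemma}
\begin{proof}
For $l\ge1$, let $P_l$ project onto the span of all eigenvectors of $B_a$ with eigenvalue at least $\lambda4^{a-l}$, over $1\le a\le l$. Put $P_l=0$ for $l\le0$. The ranges increase with $l$, and
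\[
\Tr P_l\le\sum_{a=1}^l\Delta R^a4^{l-a}/\lambda\le2\Delta R^l/\lambda .
\]
By construction $\norm{B_l^{1/2}P_{l+j}^\perp}\le2^{-j}\sqrt\lambda$ for $j\ge0$. Let $Q_a=P_a-P_{a-1}$. Expand $P_l^\perp=\sum_{j=0}^{J-1}Q_{l+j+1}+P_{l+J}^\perp$ and let $J\to\infty$. For every $v$ this gives
\[
\norm{B_l^{1/2}P_l^\perp v}^2\le\lambda\Big(\sum_{j\ge0}2^{-j}\norm{Q_{l+j+1}v}\Big)^2\le2\lambda\sum_{j\ge0}2^{-j}\norm{Q_{l+j+1}v}^2 .
\]
The $Q_a$ are mutually orthogonal projections, so summing over $l$ proves (a).

Put $U_l=P_lB_lP_l+(P_l-P_{l-2})+2^{-l}P_l$. Since $P_lB_lP_l\preceq2B_l+2P_l^\perp B_lP_l^\perp$, the three terms sum over $l$ to at most $10I$, $2I$ and $I$. This proves (b).

Put $V_l=U_l+P_{l-2}\succeq P_l$ and $G_l=U_l^{-1}-V_l^{-1}\succeq0$. Then $U_l^{-1}\preceq P_l+G_l$ and
\[
\Tr(B_lG_l)\le\Tr(U_lG_l)=\Tr\big((V_l-U_l)V_l^{-1}\big)\le\Tr P_{l-2},
\]
which proves (c).
\end{proof}

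\begin{lemma}\label{lem:step}
Let $W\succ0$ and $0\preceq A\preceq\theta I$. Write $q=q(W,A)$ and $g=g(W,A)$.
\begin{enumerate}
\item[(a)] If $t\in\{-1,1\}$ and $tq<1$, then $W-tA\succ0$ and $\Phi(W-tA)\le\Phi(W)+tg(1-tq)^{-p-1}$.
\item[(b)] $g\ge p\,q^{p+1}/\theta^p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=W^{-1/2}AW^{-1/2}$, so that $W-tA=W^{1/2}(I-tZ)W^{1/2}\succ0$. The eigenvalues of $Z$ lie in $[0,q]$. For either sign of $t$, the mean value theorem gives $(I-tZ)^{-p}\preceq I+pt(1-tq)^{-p-1}Z$. By Fact~\ref{fact:LT}, $\Phi(W-tA)\le\Tr(W^{-p}(I-tZ)^{-p})$. Since $p\Tr(W^{-p}Z)=g$, part (a) follows.

For (b), assume $q>0$. Let $v$ be a top unit eigenvector of $A^{1/2}W^{-1}A^{1/2}$ and put $a=A^{1/2}v$. Then $a^*W^{-1}a=q$, $\norm a^2\le\theta$ and $aa^*\preceq A$. By Jensen's inequality, $g/p\ge a^*W^{-p-1}a\ge q^{p+1}/\norm a^{2p}$.
\end{proof}

\begin{lemma}\label{lem:walk}
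In Algorithm~\ref{alg:walk}, suppose that $\sum_iA_i\preceq I$, $\Tr A_i\le r\theta$, $4^p\ge2r$ and $u\le1/2$. Then all $W_i$ are positive definite, and
\begin{enumerate}
\item[(a)] $\sum_ix_iA_i\preceq2uI$ for every possible output;
\item[(b)] $\sum_{i\le m}|\E x_i|\le2r4^{-p}um$ for every $m\le N$;
\item[(c)] $\mathrm{KL}(\mathrm{law}(x)\,\|\,\mathrm{uniform})\le4r4^{-p}u^2N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the first $i-1$ steps. Write $q=q(W_i',A_i)$, $g_i=g(W_i',A_i)$ and $s=(p+1)q=uy_i/16$. If $b_i=1$, then $x_i=-1$, so $W_i\succ0$ and $\Phi(W_i)\le\Phi(W_i')$.

If $b_i<1$, then $s\le1/8$. Bernoulli's inequality gives $(1-q)^{-p-1}\le1+2s$ and $(1+q)^{-p-1}\ge1-s$. By Lemma~\ref{lem:step}(a), $W_i\succ0$ and
\[
\Phi(W_i)-\Phi(W_i')\le g_i(x_i+2s).
\]
The conditional mean of the right side is $g_i(2s-b_i)$. This is at most $ug_i/2$ if $y_i\le4$. It is at most $0$ otherwise, because then $b_i=8s$.

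In all cases $W_i\succ0$, and $W_N\succ0$ gives (a). Also $\Phi(W_i')\le\Phi(W_{i-1})-ug_i$ by \eqref{eq:convex}. So step $i$ lowers $\Phi$ by at least $ug_i/2$ in conditional expectation. Applying \eqref{eq:convex} at $W_0=uI$, we obtain
\[
\frac u2\sum_{i\le m}\E g_i\le\Phi(W_0)-\E\Phi(W_m)\le pu^{-p-1}r\theta\sum_{i\le m}(u+\E b_i).
\]
Lemma~\ref{lem:step}(b) says that $g_i\ge p\theta u^{-p-1}y_i^{p+1}$. Since $b_i\le(uy_i/2)\mathbf 1_{y_i>4}$, we also have
\begin{equation}\label{eq:bias}
b_i\le\tfrac12u4^{-p}y_i^{p+1},\qquad b_i^2\le u^24^{-p}y_i^{p+1}.
\end{equation}
Hence $\Gamma_m=\sum_{i\le m}\E y_i^{p+1}$ satisfies $\Gamma_m\le2rm+r4^{-p}\Gamma_m$, and so $\Gamma_m\le4rm$. Part (b) follows from \eqref{eq:bias} and $\E x_i=-\E b_i$. A sign of mean $-b$ has relative entropy at most $b^2$ with respect to a fair sign. Part (c) therefore follows from \eqref{eq:bias} and the chain rule.
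\end{proof}

\begin{lemma}\label{lem:menu}
(a) At least $|\cZ|$ vectors are attainable for $\cZ$.

(b) Let a random label determine the alphabets $\Omega_i$ and a nonempty set $\cZ$, and suppose that $\E\log(\prod_i|\Omega_i|/|\cZ|)\le2L$. Given the label, choose $w$ uniformly among the attainable vectors. Let $\rho_i$ be the expected total variation distance between the conditional law of $w_i$ and the uniform law on $\{1,\dots,|\Omega_i|\}$. Then $\sum_i\rho_i^2\le L$.
\end{lemma}
\begin{proof}
We prove (a) by induction on $n$, the case $n=0$ being trivial. For $\omega\in\Omega_1$, let $\mathcal W_\omega$ be the set of vectors attainable for $\{z':(\omega,z')\in\cZ\}$. The vector $(t,w')$ is attainable whenever $w'$ lies in at least $t$ of the sets $\mathcal W_\omega$. The number of such pairs is $\sum_\omega|\mathcal W_\omega|\ge|\cZ|$.

For (b), fix the label. By (a) and subadditivity of entropy,
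\[
\sum_i\big(\log|\Omega_i|-H(w_i)\big)\le\log\Big(\prod_i|\Omega_i|/|\cZ|\Big).
\]
The $i$-th summand is the relative entropy of $w_i$ with respect to the uniform law. Apply Pinsker's inequality, average over the label and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:orders}
Suppose that for each order $\pi$ of $[n]$ there is a vector $d^\pi$ with $\sum_{s\le m}d^\pi_{\pi(s)}\le\eta m$ for all $m\le n$. Then some distribution on orders has $\E d_i^\pi\le\eta$ for every $i$.
\end{lemma}
\begin{proof}
Given a probability vector $\alpha$, let $\pi$ list the indices by decreasing $\alpha_i$. Summation by parts gives $\sum_i\alpha_id_i^\pi\le\eta$. Now apply the minimax theorem for finite games.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}\label{sec:selectproof}

Corollary~\ref{cor:round} alone cannot give a bound below $\log r$, so we use menus with larger alphabets. We may assume $\mu\le\log r$, since otherwise we can divide all matrices by $\mu/\log r$.

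\emph{Few options.} Let $K=\lceil C\log^2r\rceil\ge3$ with $C$ large. Apply Corollary~\ref{cor:round} to the matrices $X\oplus e_ie_i^*$, where $X$ runs over the support of $X_i$ and $e_i$ is the $i$-th basis vector of $\mathbb C^n$. Use the coefficients $2K\Pr(X_i=X)$ and $\nu=2K\mu$. The error is at most $4C_0\sqrt{2K\mu\log(r+1)}\le K$. Thus each $i$ receives at least $K$ values, counted with multiplicity. Keeping $K$ of them, we get values $X_{i1},\dots,X_{iK}$ of $X_i$ with
\[
\sum_{i,\omega}X_{i\omega}\preceq3K\mu I .
\]

\emph{Parameters.} Put $\gamma=1/60$ and $R=\lceil6K^2\mu^2r/\gamma\rceil$. Since $\log R\lesssim\log r$, there is an integer $p\sim\log r$ with $r4^{-p}\le\gamma/R$ and $h(r4^{-p})\le\gamma^2/R$. Put $u=C'\Lambda(\mu,r)$ and $t=\mu^{-1}\log r$. We have $\Lambda(\mu,r)/\mu\gtrsim\sqrt{e+t}$. For large $C'$, it follows that $u\ge8$ and
\begin{equation}\label{eq:u}
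u\log\frac u{4\mu}\ge\frac{C'\log r}{\log(e+t)}\cdot\frac{\log(e+t)}2\ge8(p+1).
\end{equation}

\emph{Blocks.} Fix an order $\pi$ and form the blocks $I_l$ as before. Apply Lemma~\ref{lem:local} to $A_i=(3K\mu)^{-1}\sum_\omega X_{i\omega}$ with $\Delta=r$ and $\lambda=1/(K\mu)$. Discard $i\in I_l$ if $\sum_\omega\Tr(X_{i\omega}G_l)>1$. This discards at most $6K^2\mu^2rR^{l-2}\le\gamma R^{l-1}$ indices. For the $N\le R^l$ kept indices, the matrices $\frac12U_l^{-1/2}X_{i\omega}U_l^{-1/2}$ satisfy the hypotheses of Lemma~\ref{lem:reject} below. That lemma gives a uniform word $z\in[K]^N$ and a rejected set $F$.

Call an index \emph{active} if it is neither discarded nor rejected. Give active indices the alphabet $[K]$ and the others $\{0\}$. Use $F$ as the label, and let $\cZ_l$ be the conditional support of the active part of $z$. We have
\[
N\log K=H(z)\le H(F)+\E\log|\cZ_l|+\E|F|\log K .
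\]
By subadditivity of entropy and concavity of $h$, it follows that
\[
\E\log\big(K^{N-|F|}/|\cZ_l|\big)\le H(F)\le Nh(r4^{-p})\le\gamma^2R^{l-1}.
\]
Choose $w$ by Lemma~\ref{lem:menu}(b), so that $\sum_i\rho_i^2\le\gamma^2R^{l-1}$ over the block. Let $\cZ$ be the product of the $\cZ_l$, extended by $0$ at discarded indices. For PSD $X$ we have $X\preceq2P_lXP_l+2P_l^\perp XP_l^\perp$. So every $z\in\cZ$ satisfies
\begin{equation}\label{eq:active}
\sum_{i\text{ active}}X_{iz_i}\preceq2\cdot4u\sum_lU_l+2\cdot3K\mu\cdot4\lambda I\preceq107uI .
\end{equation}

\emph{Every index has a large menu.} Put $d_i=\Pr(i\in F)+\rho_i$ for kept indices and $d_i=1$ for discarded ones. Then $\Pr(w_i\ge K/2)\ge1/2-d_i$. On the first $m$ indices of $\pi$, the discarded indices, the rejection probabilities and the $\rho_i$ each contribute at most $2\gamma m$, by the same summation as before. Draw $\pi$ by Lemma~\ref{lem:orders}. Then $\Pr(w_i\ge K/2)\ge1/2-6\gamma=2/5$ for every $i$.

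\emph{Selection.} Build a random $z\in\cZ$ from the menus in the order $1,\dots,n$. At step $i$, the expected number of offered symbols from $[K]$ is at least $K/5$. Hence some fixed $\omega_i\in[K]$ is offered with probability at least $1/5$. Take $z_i=\omega_i$ whenever it is offered, and any offered symbol otherwise. All the matrices are PSD, so taking expectations in \eqref{eq:active} gives $\frac15\sum_iX_{i\omega_i}\preceq107uI$. By independence the outcome $(X_{i\omega_i})_i$ has positive probability. This proves the theorem, given the following lemma.

\begin{lemma}\label{lem:reject}
For $i\in[N]$ and $\omega\in[K]$, let $X_{i\omega}$ be PSD with norm at most $1$ and trace at most $r$. Suppose that the averages $\bar X_i=K^{-1}\sum_\omega X_{i\omega}$ sum to at most $2\mu I$, and that $u\ge8$ and $u\log(u/(4\mu))\ge8(p+1)$. For uniform $z\in[K]^N$ there is a set $F=F(z)$ with $\E|F|\le r4^{-p}N$ and, always, $\sum_{i\notin F}X_{iz_i}\preceq2uI$.
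\end{lemma}
\begin{proof}
Put $\kappa=u/(2\mu)$ and $W_0=uI$. At step $i$, let $W_i'=W_{i-1}+\kappa\bar X_i$ and $g_i=g(W_i',X_{iz_i})$. If $q(W_i',X_{iz_i})\le4/u$, set $W_i=W_i'-X_{iz_i}$. Otherwise put $i$ in $F$ and set $W_i=W_i'$. All $W_i$ are positive definite, and $W_N\succ0$ gives the bound $2uI$.

By \eqref{eq:convex}, $\Phi(W_i')\le\Phi(W_{i-1})-\kappa\E[g_i\mid z_1,\dots,z_{i-1}]$. By Lemma~\ref{lem:step}(a),
\[
\Phi(W_i)-\Phi(W_i')\le(1-4/u)^{-p-1}g_i\le e^{8(p+1)/u}g_i\le\kappa g_i/2 .
\]
Summing, and applying \eqref{eq:convex} at $W_0$, we obtain
\[
\frac\kappa2\sum_i\E g_i\le\Phi(W_0)-\E\Phi(W_N)\le pu^{-p-1}\kappa rN .
\]
By Lemma~\ref{lem:step}(b), $g_i\ge p(4/u)^{p+1}$ whenever $i\in F$. Hence $\E|F|\le2r4^{-p-1}N$.
\end{proof}

\section{Lower Bounds}

The examples below are of a standard kind. The first two are diagonal and have rank at most $r$, so they apply under the rank hypothesis as well as the trace hypothesis.

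\paragraph{Selection.} Taking $\lfloor\mu\rfloor$ scalars equal to $1$ gives the lower bound $\mu/2$. Next let $n=\lfloor\log r/\log(e+\mu^{-1}\log r)\rfloor$, and suppose $n\ge1$. Put $K=\lceil n/\mu\rceil$. Then $K\le e+\mu^{-1}\log r$, so $K^n\le r$. Index the coordinates by words $z\in[K]^n$. Let $X_i$ be the coordinate projection onto $\{z:z_i=\omega_i\}$, where the $\omega_i$ are independent and uniform. The mean of the sum is $(n/K)I\preceq\mu I$, but every outcome has the entry $n$ at $z=\omega$. The two examples give the lower bound $c\Lambda(\mu,r)$.

\paragraph{Signing.} Let $\delta\le1$ and $\max\{3,\delta^{-2}\}\le r\le e^{1/\delta}$. If $r$ is bounded by a constant, then $\delta\gtrsim1$ and the single scalar $\delta$ suffices. Otherwise put $n=\lfloor1/\delta\rfloor$ and $m=\lfloor r\rfloor\ge n^2$, and take a uniformly random $m\times n$ sign matrix $(s_{ji})$. Fix $\sigma$ and let $t=c\sqrt{n\log m}$. By the standard lower estimate for binomial tails, each row has $|\sum_is_{ji}\sigma_i|\ge t$ with probability at least $c'm^{-1/4}$. Since $2^n\exp(-c'm^{3/4})<1$, some matrix has such a row for every $\sigma$. Let $A_i$ be diagonal with the $2m$ entries $\delta(1\pm s_{ji})/2$. These matrices satisfy the hypotheses of Theorem~\ref{thm:sign}, and every signing has norm at least $\delta t/2\gtrsim\sqrt{\delta\log r}$.

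\paragraph{Shared Samples.} Replace each representation in Section~\ref{sec:obs} by the direct sum of $d$ copies of itself. There are $d$ groups of $2t$ rows, $k\le4^t$ and $T=2d$. If a sample contains at most $t$ rows of some group, then a column of some representation vanishes on it. Thus any shared embedding, with any weights, needs more than $td\gtrsim T\log k$ rows. This matches Corollary~\ref{cor:sample} for fixed $\eps$.

\section{Conclusion}

We have shown that the maximum leverage score governs Kadison--Singer selection, at a cost that is logarithmic in the number of representations and independent of their dimensions. For general PSD matrices, the best outcome obeys the matrix Chernoff bound, up to a constant, with the dimension replaced by the ratio of the trace bound to the norm bound. Two questions remain. One is the exact order of the signing bound for $r<\delta^{-2}$. The other is whether our bounds can be reached in polynomial time, since the menus and the distribution on orders used here may have exponential size.

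\begin{thebibliography}{99}
\bibitem{AS} E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.
\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.
\bibitem{ARS} R. Anstee, L. R\'onyai and A. Sali. Shattering news. \emph{Graphs Combin.} 18, 2002.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Bownik} M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.
\bibitem{Branden} P. Br\"and\'en. Hyperbolic polynomials and the Kadison--Singer problem. arXiv:1809.03255, 2018.
\bibitem{Cohen} M. B. Cohen. Improved spectral sparsification and Kadison--Singer for sums of higher-rank matrices. Talk at BIRS workshop 16w5111, 2016.
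\bibitem{dCHS} M. de Carli Silva, N. Harvey and C. Sato. Sparse sums of positive semidefinite matrices. \emph{ACM Trans. Algorithms} 12, 2016.
\bibitem{EJ} E. Ezeunala and H. Jiang. Kadison--Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
\bibitem{FRR} B. Felszeghy, B. R\'ath and L. R\'onyai. The lex game and some applications. \emph{J. Symbolic Comput.} 41, 2006.
\bibitem{GFL} S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
\bibitem{HS} D. Harris and A. Srinivasan. The Moser--Tardos framework with partial resampling. \emph{J. ACM} 66, 2019.
\bibitem{Harvey} N. Harvey. A note on the discrepancy of matrices with bounded row and column sums. \emph{Discrete Math.} 338, 2015.
\bibitem{HLST} S.-J. Huang, Y. Li, Y. Sun and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. arXiv:2405.14121, 2024.
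\bibitem{KL} S. R. Karingula and S. Lovett. An elementary proof of the Koml\'os conjecture. arXiv:2609.20979, 2026.
\bibitem{K2} T. Kathuria. A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture. arXiv:2609.18913, 2026.
\bibitem{K3} T. Kathuria. A walk from free probability to matrix discrepancy III: Higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279, 2026.
\bibitem{LS} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.
\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.} 7, 1986.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{MP} V. Milman and A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. \emph{Adv. Math.} 152, 2000.
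\bibitem{RR} V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
\bibitem{Srinivasan} A. Srinivasan. An extension of the Lov\'asz local lemma, and its applications to integer programming. \emph{SIAM J. Comput.} 36, 2006.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Weaver} N. Weaver. The Kadison--Singer problem in discrepancy theory. \emph{Discrete Math.} 278, 2004.
\end{thebibliography}

\end{document}
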